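# Exact Per-Link Denial-of-Service Thresholds for Hold-Based Resilient Consensus against Malicious Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus in $\mathbb R^d$ when at most $F$ malicious agents broadcast false states and a denial-of-service (DoS) attacker may block each link during a fraction $\rho$ of the sampling instants. We ask how large $\rho$ can be for the "auxiliary point" algorithm that holds the last received states. The guarantee is required for every choice of kernel points that the algorithm permits; for $d=1$ there is no such choice. On each digraph satisfying the algorithm's in-degree assumption, the critical fraction is the least value of an explicit family of matrix games. The algorithm succeeds on all such digraphs that are $(dF+1,F+1)$-robust if and only if

$$\rho<\Big[2F\binom{F-1}{\lfloor (F-1)/2\rfloor}\Big]^{-1}.$$

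This bound is exponentially small in $F$ and does not depend on the dimension or the network size. We then propose a "peak-hold" algorithm with a slowly growing memory. It sends messages of the same form and tolerates every $\rho<1/2$ on the same digraphs. For $d=1$, no deterministic algorithm tolerates $\rho=1/2$ on all $(F+1,F+1)$-robust digraphs.

## I. Introduction

Multi-agent systems (MASs) can be attacked through their agents and through their links. Resilient consensus asks the benign agents to agree, despite such attacks, without leaving the convex hull of their initial states.

The connectivity needed against agent-based attacks depends on what an adversary can transmit. A *Byzantine* agent may tell different neighbors different things [2], [3]. A *malicious* agent must broadcast one value to all of them, as happens on a wireless channel. For scalar states and at most $F$ malicious agents, the Weighted Mean Subsequence Reduced algorithm works exactly on $(F+1,F+1)$-robust digraphs [4]. A complete network therefore needs only $2F+1$ agents, against $3F+1$ in the Byzantine case. Vector states are treated through Tverberg points in [5] and through the "safe kernel" in [6], [7]. In [7], the corresponding condition is $(dF+1,F+1)$-robustness.

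DoS attacks are commonly limited by their average duration [8]. Senejohnny, Tesi and De Persis [9] give every link its own budget. With no adversarial agents, they obtain practical consensus provided that each link keeps delivering at a positive rate. Chen, Wen and Li [1] combine the two kinds of attack. Their agents run the algorithm of [7] and hold the last received state of a neighbor whose link is blocked. Although their links are attacked independently, their budget applies to the *union* of all attack intervals. The whole network is thus free of DoS for a positive fraction of the time, which is a strong requirement in a large network.

It is natural to ask what remains of their guarantee under per-link budgets. Holding a value introduces only a bounded delay, and bounded delays are harmless on graphs designed for Byzantine agents (see, e.g., [11]). However, Dibaji and Ishii [10] observed that malicious agents can exploit timing. They exhibit an $(F+1,F+1)$-robust graph on which an asynchronous algorithm of this type fails. Khan and Vaidya [12] show that the advantage of broadcast disappears in fully asynchronous systems, and [13] interpolates between the two fault models by counting the agents that can equivocate. To our knowledge, no earlier work determines *how much* jamming is needed to remove this advantage.

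The contributions are as follows. They concern at most $F$ malicious agents in total. Statements about the two algorithms assume in-degrees of at least $(d+1)F+1$.

- We determine the critical DoS fraction of the algorithm of [1] on every digraph, in the worst case over its permitted kernel points (Theorem 1).
- We show that the minimum of this fraction over $(dF+1,F+1)$-robust digraphs is exactly $1/\kappa_F$, where $\kappa_F=2F\binom{F-1}{\lfloor (F-1)/2\rfloor}$ (Theorem 2). For $F=10$, losing one packet in $2520$ on each link can prevent consensus. For fixed $d$, the tolerance remains exponentially small in $F$ however the kernel points are chosen (Theorem 3).
- We modify the hold policy so that every fraction below $1/2$ is tolerated on the same digraphs (Theorem 4). For scalar states, no deterministic algorithm has a better guarantee over all $(F+1,F+1)$-robust digraphs (Theorem 5).

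Sections II and III give the preliminaries and the problem. Section IV analyzes the hold algorithm, and Section V develops the peak-hold algorithm. Section VI contains examples, and Section VII concludes.

## II. Preliminaries

Throughout, $d\ge1$ and $F\ge1$ are integers, $x^p$ is the $p$-th entry of $x$, and $t^+=\max\{t,0\}$.

### A. Graph theory

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a digraph with $N$ agents and no self-loops. The edge $e_{ij}$ carries information from $j$ to $i$, and $\mathcal N_i$ is the set of in-neighbors of $i$.

**Definition 1** ([4]). A member of $S\subseteq\mathcal V$ is *$r$-exposed* if it has at least $r$ in-neighbors outside $S$. The digraph is *$(r,s)$-robust* if, for all disjoint nonempty $S_1,S_2\subseteq\mathcal V$, at least one of the following holds:

1. every member of $S_1$ is $r$-exposed;
2. every member of $S_2$ is $r$-exposed;
3. the two sets together have at least $s$ members that are $r$-exposed in their own set.

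Below, "exposed" means $(dF+1)$-exposed.

### B. Safe kernel and centroid

**Definition 2** ([6]). For a list $\mathcal Y$ of $(d+1)F+1$ points of $\mathbb R^d$, the *safe kernel* $\Psi(\mathcal Y,F)$ is the intersection of the convex hulls of all its sublists of length $dF+1$.

The kernel is nonempty by Helly's theorem [7]. For $d=1$ it consists of the median. Two properties follow directly from the definition.

- **(K1)** After any $F$ or fewer entries are deleted from $\mathcal Y$, the convex hull of the rest contains $\Psi(\mathcal Y,F)$.
- **(K2)** A point that occurs at least $F+1$ times in $\mathcal Y$ belongs to $\Psi(\mathcal Y,F)$.

For a finite set $\Lambda$, let $\operatorname{Cen}(\Lambda)$ be the centroid of its convex hull, taken within its affine span. The centroid of an $n$-dimensional convex body is at least $1/(n+1)$ of the corresponding width away from each supporting hyperplane [16]. Hence

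$$\operatorname{Cen}(\Lambda)^p\le \frac{d}{d+1}\max_{x\in\Lambda}x^p+\frac1{d+1}\min_{x\in\Lambda}x^p, \tag{1}$$

and the symmetric lower bound holds.

### C. Antichains

A family of sets is an *antichain* if no member contains another. The Lubell–Yamamoto–Meshalkin inequality [15] states that an antichain $\mathcal T$ of subsets of an $F$-element set satisfies $\sum_{T\in\mathcal T}\binom F{|T|}^{-1}\le1$. Since $b\binom Fb=F\binom{F-1}{b-1}$ is largest at $b=\lceil F/2\rceil$, it follows that

$$\sum_{T\in\mathcal T}|T|\le\frac{\kappa_F}2,\qquad \kappa_F\triangleq 2F\binom{F-1}{\lfloor (F-1)/2\rfloor}. \tag{2}$$

## III. Problem formulation

At the sampling instants $k=0,1,\dots$, a benign agent has state $x_i(k)\in\mathbb R^d$ and obeys

$$x_i(k+1)=x_i(k)+u_i(k)+\varepsilon_i(k),$$

where $u_i$ is the control input and $\varepsilon_i$ is a residual. Let $\delta(k)$ be the largest of the norms $\|\varepsilon_i(k)\|$. The first two assumptions are those of [1].

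**Assumption 1.** $\sum_k\delta(k)<\infty$.

**Assumption 2.** $|\mathcal N_i|\ge(d+1)F+1$ for every $i$.

### A. Agent-based attacks

The agents are divided into a benign set $\mathcal B$ and an unknown malicious set $\mathcal F$ with $|\mathcal F|\le F$. At instant $k$, an agent $a\in\mathcal F$ broadcasts an arbitrary vector $x_a(k)$, the same on all its outgoing edges.

### B. DoS attacks

A blocked edge delivers nothing. The DoS attacker may cooperate with the malicious agents. We use the sampled form of the per-link budget of [9].

**Assumption 3.** There are constants $\mu\ge0$ and $\rho\in[0,1)$ such that each edge is blocked at no more than $\mu+\rho\ell$ of any $\ell$ consecutive instants.

In particular, no edge is blocked more than $\tau\triangleq\lfloor\mu/(1-\rho)\rfloor$ times in a row.

### C. Resilient consensus problem

The objectives are:

1. *Consensus*: $x_i(k)-x_j(k)\to0$ for all $i,j\in\mathcal B$.
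2. *Validity*: each benign $x_i(k)$ is within distance $\sum_{s<k}\delta(s)$ of the convex hull of the benign initial states.

**Definition 3.** An algorithm *tolerates* $\rho$ on $\mathcal G$ if both objectives are met for every $\mu$, all initial states, all admissible residuals and attacks, and every choice that the algorithm leaves free.

## IV. DoS tolerance of the hold algorithm

### A. Algorithm design

Let $h_{ij}(k)$ be the last vector that $i$ has received from $j$ up to and including instant $k$. Before the first reception, we set $h_{ij}(k)=x_i(0)$.

---

**Algorithm 1** (Hold algorithm [1])

1. For each $p\in\{1,\dots,d\}$, sort the vectors $h_{ij}(k)$, $j\in\mathcal N_i$, by increasing $p$-th entry. Let $\mathcal Y_i(p)$ and $\mathcal Z_i(p)$ be the first and the last $(d+1)F+1$ of them.
2. Choose any $y_i(p)\in\Psi(\mathcal Y_i(p),F)$ and $z_i(p)\in\Psi(\mathcal Z_i(p),F)$. Let $\Lambda_i$ collect these points over all $p$.
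3. Apply $u_i(k)=(1-\alpha_i)(\operatorname{Cen}(\Lambda_i)-x_i(k))$, where $1-c<\alpha_i<c$ for a constant $c\in(1/2,1)$.
4. Broadcast the new state.

---

The *nearest-point choice* in Step 2 selects the kernel points closest to $x_i(k)$. By (K2), it has the following property.

- **(S)** If at most $dF$ of the held vectors differ from $x_i(k)$, then $u_i(k)=0$.

For $d=1$ this is the only possible choice.

### B. Performance analysis

We first define the quantity that will turn out to be the threshold.

**Definition 4.** A *split* is a triple $(A,U,L)$ of disjoint subsets of $\mathcal V$, with $|A|\le F$ and $U,L\neq\emptyset$, for which all the *slacks*

$$s_i\triangleq\begin{cases}dF-|\mathcal N_i\setminus(U\cup A)|,& i\in U,\\ dF-|\mathcal N_i\setminus(L\cup A)|,& i\in L\end{cases}$$

are nonnegative. For $D\subseteq A$, put $D_i=D$ if $i\in U$ and $D_i=A\setminus D$ if $i\in L$. The *value* of the split is

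$$\min_{\nu}\ \max_{i\in U\cup L}\ \max_{\emptyset\ne T\subseteq\mathcal N_i\cap A}\ \frac{\mathbb E_{D\sim\nu}\,(|D_i\cap T|-s_i)^+}{|T|}, \tag{3}$$

where $\nu$ ranges over probability distributions on the subsets of $A$, and an empty maximum is $0$. Let $\rho^*(\mathcal G)$ be the least value of a split, or $1$ if there is no split.

In a split, the agents of $A$ try to keep $U$ and $L$ at different states. At a given instant, those in $D$ broadcast the state of $L$ and the others broadcast the state of $U$. Agent $i$ ignores up to $s_i$ unfavorable malicious values, and any further ones must be jammed.

**Lemma 1.** $\rho^*(\mathcal G)>0$ if and only if $\mathcal G$ is $(dF+1,F+1)$-robust. If a split exists, then $\rho^*(\mathcal G)\le1/2$.

*Proof.* A split has value $0$ exactly when some $D\subseteq A$ satisfies

$$|D_i\cap\mathcal N_i|\le s_i\quad\text{for all } i\in U\cup L. \tag{4}$$

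Given (4), put $S_1=U\cup(A\setminus D)$ and $S_2=L\cup D$. Only members of $A$ can be exposed, so Definition 1 fails.

Conversely, suppose that $S_1,S_2$ violate Definition 1, and let $A$ be the set of their exposed members. Then $U=S_1\setminus A$ and $L=S_2\setminus A$ give a split, and $D=A\cap S_2$ satisfies (4).

For the last claim, let $\nu$ give probability $1/2$ to each of $\emptyset$ and $A$. ∎

The next two lemmas are stated in a form that also covers Section V. For a *window* $w\ge1$, let $\mathcal Y_i(p)$ be formed by sorting one vector per in-neighbor $j$, taken from $\{h_{ij}(s):k-w<s\le k\}$. Call the $p$-th entry of this vector the *low reading* of $j$ at $i$. Form $\mathcal Z_i(p)$ in the same way from possibly different vectors, whose $p$-th entries are the *high readings*. Algorithm 1 is the case $w=1$.

**Lemma 2.** Under Assumption 2, validity holds. Moreover, suppose that $x_i(k)$ and all vectors in the window of $i$ from benign in-neighbors have $p$-th entry at most $M$. Then $x_i^p(k+1)\le M+\delta(k)$. If in addition $x_i^p(k)\le M-\eta$, or at least $dF+1$ low readings are at most $M-\eta$, where $\eta\geq0$, then

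$$x_i^p(k+1)\le M-\theta\eta+\delta(k),\qquad\theta\triangleq\frac{1-c}{d+1}.$$

The symmetric statements hold for lower bounds and high readings.

*Proof.* Delete the malicious entries and apply (K1). This shows that $\Lambda_i$, and hence its centroid, lies in the convex hull of the vectors stored for benign in-neighbors. The first bound follows, and so does validity, by induction on $k$.

If $x_i^p(k)\le M-\eta$, the second bound follows from $\alpha_i>1-c$. If $dF+1$ low readings are at most $M-\eta$, delete the last $F$ entries of $\mathcal Y_i(p)$. Then (K1) gives $y_i(p)^p\le M-\eta$, and (1) gives $\operatorname{Cen}(\Lambda_i)^p\le M-\eta/(d+1)$. Now use $1-\alpha_i>1-c$. ∎

Fix $p$ and put $\lambda=\tau+w-1$. For $k\ge\lambda$, every reading of a benign agent $j$ equals $x_j^p(s)$ for some $s\in[k-\lambda,k]$. Let $M(k)$ and $m(k)$ be the largest and smallest of the numbers $x^p_j(s)$ with $j\in\mathcal B$ and $s\in[k-\lambda,k]$. Put $\Delta(k)=M(k)-m(k)$. Lemma 2 gives

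$$M(k+1)\le M(k)+\delta(k),\qquad m(k+1)\ge m(k)-\delta(k). \tag{5}$$

The following lemma adapts the shrinking-set argument of [4], [7].

**Lemma 3.** Let Assumptions 2 and 3 hold. Take integers $H\ge1$ and $k_0\ge\lambda$, and put $K=N(\lambda+H)+\lambda$ and $\sigma=(\theta/2)^K/2$. Suppose that the window equals $w$ on $[k_0,k_0+K]$. Then either

$$\Delta(k_0+K)\le(1-\sigma)\Delta(k_0)+3\sum_{k=k_0}^{k_0+K-1}\delta(k), \tag{6}$$

or there are a split $(\mathcal F,U,L)$, a number $\xi$, and $H$ consecutive instants in $[k_0,k_0+K]$, at each of which:

- each $i\in U$ has at most $s_i$ malicious in-neighbors with low reading $\le\xi$;
- each $i\in L$ has at most $s_i$ malicious in-neighbors with high reading $>\xi$.

*Proof.* Let $E$ be the sum in (6). Put $M=M(k_0)+E$, $m=m(k_0)-E$ and $R=M-m$. By (5), all benign $p$-th entries during $[k_0-\lambda,k_0+K]$ lie in $[m,M]$. If $E\ge\sigma R$, then $\Delta(k_0+K)\le R\le(1-\sigma)R+E$, which implies (6).

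Assume therefore that $E<\sigma R$. For $0\le n\le K$ define $\eta_n=(\theta/2)^nR/2$ and

$$U_n=\{i\in\mathcal B:x_i^p(k_0+n)>M-\eta_n\},\qquad L_n=\{i\in\mathcal B:x_i^p(k_0+n)<m+\eta_n\}.$$

These two sets are disjoint. Since $\eta_K=\sigma R>E$, we have $\theta\eta_n-\delta(k_0+n)\ge\eta_{n+1}$ for $n<K$. By Lemma 2, $U_{n+1}\subseteq U_n$, and each member of $U_{n+1}$ has at most $dF$ low readings $\le M-\eta_n$ at instant $k_0+n$. The symmetric statements hold for $L_n$.

If $U_{K-\lambda}$ is empty, then $M(k_0+K)\le M-\eta_K$. Thus $\Delta(k_0+K)\le(1-\sigma)R$, and (6) holds. The same is true if $L_{K-\lambda}$ is empty.

Otherwise, the pair $(U_n,L_n)$ changes fewer than $N$ times for $0\le n\le N(\lambda+H)$. It is therefore equal to a fixed pair $(U,L)$ of nonempty sets on some interval $[n_0,n_0+\lambda+H]$. Put $\xi=(M+m)/2$, and consider $i\in U$ at an instant $k_0+n$ with $n_0+\lambda\le n<n_0+\lambda+H$.

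Every benign in-neighbor outside $U$ has low reading at most $M-\eta_n$, because that reading was taken between $k_0+n_0$ and $k_0+n$. Also $\xi\le M-\eta_n$. Hence

$$|\mathcal N_i\setminus(U\cup\mathcal F)|+|\{a\in\mathcal N_i\cap\mathcal F:\text{low reading of }a\le\xi\}|\le dF .$$

This gives $s_i\ge0$ and the stated bound. The argument for $L$ is symmetric. ∎

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 2, and let $0\le\rho<1$.*

1. *If $\rho<\rho^*(\mathcal G)$, then Algorithm 1 tolerates $\rho$. With zero residuals, the convergence is exponential.*
2. *If $\rho>\rho^*(\mathcal G)$, then it does not. With the nearest-point choice and zero residuals, an admissible periodic attack keeps two benign agents at different constant states.*

*Proof.* 1) Apply Lemma 3 with $w=1$ and $H>\mu/(\rho^*-\rho)$, and suppose that its second alternative holds. Put $D(k)=\{a\in\mathcal F:x_a^p(k)\le\xi\}$. Fix $i\in U\cup L$ and a nonempty $T\subseteq\mathcal N_i\cap\mathcal F$.

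On an unblocked edge, the reading is the current broadcast. So at each of the $H$ instants, at least $(|D_i(k)\cap T|-s_i)^+$ edges from $T$ to $i$ are blocked. Assumption 3 gives

$$\sum_k(|D_i(k)\cap T|-s_i)^+\le|T|(\mu+\rho H).$$

Taking for $\nu$ the empirical distribution of $D(k)$ yields $\rho^*\le\rho+\mu/H$, a contradiction. Hence (6) holds for every $k_0\ge\lambda$ and every $p$. Since $\delta(k)\to0$, we obtain $\Delta(k)\to0$, exponentially if $\delta\equiv0$. Validity is given by Lemma 2.

2) Since $\rho^*<1$, there are a split $(A,U,L)$ and a distribution $\nu$ attaining $\rho^*$. We first spread the jamming over the edges.

A *blocking rule* for $i\in U\cup L$ assigns to each $D$ a subset of $D_i\cap\mathcal N_i$ to be blocked, leaving at most $s_i$ of its members unblocked. Given a probability vector $\omega$ on $\mathcal N_i\cap A$, consider the rule that leaves the $s_i$ heaviest members unblocked, or all of them if there are fewer. Within $T_t=\{a:\omega_a>t\}$, it blocks exactly $(|D_i\cap T_t|-s_i)^+$ agents. Its expected blocked weight is therefore

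$$\int_0^\infty\mathbb E_\nu(|D_i\cap T_t|-s_i)^+\,dt\le\rho^*\int_0^\infty|T_t|\,dt=\rho^*.$$

By the minimax theorem, some mixture of rules blocks each edge from $A$ to $i$ with probability at most $\rho^*$.

Draw $D$ and the rules of all agents independently. This gives finitely many *phases* $\phi=1,\dots,\Phi$, with probabilities $\pi_\phi$. Each phase consists of a set $D$ and a set of blocked edges.

Let $\mathcal F=A$, and start $U$ and $L$ at distinct points $q_U$ and $q_L$. During a phase, $D$ broadcasts $q_L$ and $A\setminus D$ broadcasts $q_U$. A *reset* consists of two instants:

- first, all of $A$ broadcasts $q_U$ and the edges from $A$ to $L$ are blocked;
- then, all of $A$ broadcasts $q_L$ and the edges from $A$ to $U$ are blocked.

For each $\phi$ in turn, the attack performs a reset and then $\lceil\pi_\phi Q\rceil$ instants of phase $\phi$. This schedule is repeated with period $P\ge Q$. Each edge is blocked at most $\rho^*Q+3\Phi$ times per period, which is at most $\rho P$ for large $Q$. Thus Assumption 3 holds with $\mu=P$.

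Call a vector held by $i\in U\cup L$ *wrong* if it differs from $x_i(0)$. Initially none is wrong. A reset delivers no wrong vector from $A$, and it leaves none. During the following phase, at most $s_i$ of the vectors from $A$ are wrong. By induction on $k$, agent $i$ holds at most $dF$ wrong vectors and, by (S), never moves. ∎

### C. The worst robust digraph

By Lemma 1 and Theorem 1, each $(dF+1,F+1)$-robust digraph withstands some positive DoS fraction. We now find the exact uniform bound.

**Theorem 2.** *The minimum of $\rho^*(\mathcal G)$ over $(dF+1,F+1)$-robust digraphs satisfying Assumption 2 is $1/\kappa_F$. Algorithm 1 tolerates $\rho$ on all these digraphs if and only if $\rho<1/\kappa_F$. With the nearest-point choice, it can fail when $\rho=1/\kappa_F$ and $\mu=1$.*

*Proof.* **Lower bound.** Take a split of a robust digraph, with value $v$ and optimal distribution $\nu$. Let $\mathcal T_U$ be the family of inclusion-minimal sets $T\subseteq A$ such that $|T\cap\mathcal N_i|>s_i$ for some $i\in U$. For such $T$ and $i$, minimality gives $T\subseteq\mathcal N_i$ and $|T|=s_i+1$. Then $(|D\cap T|-s_i)^+$ is the indicator of $T\subseteq D$, so (3) gives

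$$\nu(T\subseteq D)\le v|T|.$$

Define $\mathcal T_L$ in the same way. Its members satisfy $\nu(T\subseteq A\setminus D)\le v|T|$.

By robustness, no $D$ satisfies (4). So for every $D$, either $D$ contains a member of $\mathcal T_U$ or $A\setminus D$ contains a member of $\mathcal T_L$. Both families are antichains on at most $F$ elements. The union bound and (2) give

$$1\le v\sum_{T\in\mathcal T_U}|T|+v\sum_{T\in\mathcal T_L}|T|\le v\,\kappa_F .$$

**Construction.** Put $b=\lceil F/2\rceil$ and $b'=F+1-b$. Take a set $A$ of $F$ agents, each of which has all other agents as in-neighbors. Take also two cliques $U$ and $L$, each with $n\ge2dF+2$ agents.

For every $b$-subset $T\subseteq A$, designate $(d+2)F+1$ agents of $U$ as *listeners of type $T$*. Do the same in $L$ for every $b'$-subset. No agent has two types. Besides its own clique, a listener of type $T$ has as in-neighbors the set $T$ and $dF+1-|T|$ agents of the other clique, called its *feeders*. We take $n$ large enough that different listeners have disjoint sets of feeders. There are no other edges. Assumption 2 holds.

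**Robustness.** Say that $i$ *hears* a clique if the clique is contained in $\mathcal N_i\cup\{i\}$. Every agent hears a clique.

Suppose that $S_1,S_2$ violate Definition 1. Each has an unexposed member, so each contains all but at most $dF$ agents of some clique. These cliques differ because $n>2dF$. After renaming, they are $U$ for $S_1$ and $L$ for $S_2$.

Since $|A\setminus S_1|+|A\setminus S_2|\ge|A|=b+b'-1$, either $|A\setminus S_1|\ge b$ or $|A\setminus S_2|\ge b'$. The two cases are treated alike, so take a $b$-subset $T\subseteq A\setminus S_1$ and consider the listeners of type $T$ in $U$.

Their feeders hear $L$. A feeder in $S_1$ therefore has at least $n-dF>dF$ in-neighbors in $S_2$, and is exposed. Hence at most $F$ of these listeners have a feeder in $S_1$. At most $dF$ of them lie outside $S_1$. The others, at least $F+1$ in number, are exposed members of $S_1$. This is a contradiction.

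**Attack.** Form a digraph whose vertices are the subsets of $A$ of size $b-1$ or $b$. Join two subsets by arcs in both directions when one contains the other. This digraph is connected, has equal in- and out-degrees, and has $2b\binom Fb=\kappa_F$ arcs. Let $D(k)$, $k\in\mathbb Z$, follow an Euler tour periodically. Let $a_k$ be the element in which $D(k-1)$ and $D(k)$ differ.

Let $\mathcal F=A$, take zero residuals, and start $U$ at $q_U$ and $L$ at $q_L\ne q_U$. At instant $k$, the agents in $D(k)$ broadcast $q_L$, and the other malicious agents broadcast $q_U$. The blocked edges are as follows:

- if $|D(k)|=b$, those from $a_k$ to the listeners of type $D(k)$ in $U$;
- if $|D(k)|=b-1$, those from $a_k$ to the listeners of type $A\setminus D(k)$ in $L$.

A blocked edge determines the current arc of the tour. So each edge is blocked at most once in any $\kappa_F$ consecutive instants, and Assumption 3 holds with $\mu=1$ and $\rho=1/\kappa_F$.

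Consider a listener of type $T$ in $U$. If $D(k)\ne T$, then none of its edges is blocked, and some member of $T$ broadcasts $q_U$. If $D(k)=T$, then the edge from $a_k$ is blocked. It holds $q_U$, either from initialization or because it was unblocked at $k-1$, when $a_k\notin D(k-1)$. The same reasoning applies in $L$. Therefore

$$\text{every listener of type }T\text{ always holds its own initial state from some member of }T. \tag{7}$$

By induction, a listener holds at most $(dF+1-|T|)+(|T|-1)=dF$ wrong vectors, and the other benign agents hold none. By (S), no benign agent ever moves.

Theorem 1 now shows that this digraph has $\rho^*\le1/\kappa_F$. Together with the lower bound and Theorem 1, this proves all the claims. ∎

**Remark 1.** Theorem 2 does not contradict [1], because the attack blocks some edge at every instant. Under a budget on the union of all attack intervals, any $\tau+1$ consecutive instants include one at which no edge is blocked. At that instant, the second alternative of Lemma 3 would imply (4). This recovers the $F$-total guarantee of [1] for malicious agents.

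For $d\ge2$, the attacks above use the nearest-point choice. One might hope that better kernel points avoid the exponential loss. The next theorem rules this out.

**Theorem 3.** *Suppose that $f\triangleq\lfloor 2F/(d(d+1))\rfloor\ge1$. There are a $(dF+1,F+1)$-robust digraph satisfying Assumption 2, initial states, and an attack with $\mu=1$ and $\rho=1/\kappa_f$, under which Algorithm 1 with zero residuals fails to reach consensus for every choice of kernel points.*

*Proof.* Let $q_0,\dots,q_d$ be affinely independent, and let $C_u$ be a clique of $n$ agents starting at $q_u$. For each unordered pair $\{u,v\}$, add two sets:

- a set $W_{uv}$ of $n$ benign agents with in-neighbors $C_u\cup C_v$, starting at $(q_u+q_v)/2$;
- a set $A_{uv}$ of $f$ malicious agents, each having all other agents as in-neighbors.

There are at most $F$ malicious agents in total.

For each $u<v$, designate listeners in $C_u$ and $C_v$ as in Theorem 2. Here $(A_{uv},C_u,C_v)$ replaces $(A,U,L)$, with $b=\lceil f/2\rceil$ and $b'=f+1-b$. There are still $(d+2)F+1$ listeners of each type, and no agent is designated twice.

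The feeders are different. For this pair, a listener of type $T$ in $C_u$ has $F+1-|T|$ feeders in $C_v$, and $F$ feeders in $W_{tv}$ for each $t\notin\{u,v\}$. For listeners in $C_v$, exchange $u$ and $v$. Again $n$ is large and the sets of feeders are disjoint.

Every agent hears a clique. So two sets violating Definition 1 contain all but at most $dF$ agents of two different cliques $C_u$ and $C_v$. Each listener of this pair has $dF+1-|T|$ feeders, all of which hear the opposite clique. The robustness argument of Theorem 2 thus applies unchanged.

Run the Euler-tour attack for all pairs simultaneously, with $A_{uv}$ broadcasting $q_u$ or $q_v$. We show by induction that each $C_u$ stays at $q_u$, and that each $W_{uv}$ stays in the open segment $(q_u,q_v)$.

An agent of $W_{uv}$ has its auxiliary point in $[q_u,q_v]$ and has $\alpha_i>0$, so it stays in the open segment. A clique agent that is not a listener holds only its own state.

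Now consider a listener in $C_u$ for the pair $\{u,v\}$, and any of its kernel points $y$. By (7), it holds at most $F$ copies of $q_v$. It also holds $F$ points of $(q_t,q_v)$ for each $t\notin\{u,v\}$. All its other held vectors equal $q_u$.

Deleting the points of $(q_t,q_v)$ and applying (K1) shows that the $t$-th barycentric coordinate of $y$ is zero. Deleting instead the copies of $q_v$ expresses $y$ as a convex combination of $q_u$ and points of the open segments. A point of $(q_t,q_v)$ has positive $t$-th coordinate, so its weight must be zero. Hence $y=q_u$, and the listener does not move. ∎

## V. A peak-hold algorithm

### A. Algorithm design

The attack of Theorem 2 works because a listener forgets. It receives an unfavorable value from each of its malicious in-neighbors, but never holds all of them at once. We therefore retain the recent extremes of each in-neighbor. Sliding windows were used in [14] to collect the latest values over a time-varying graph. Here the window serves to undo equivocation.

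---

**Algorithm 2** (Peak-hold algorithm)

1. For each $j\in\mathcal N_i$, store $h_{ij}(s)$ for $k-w<s\le k$, $s\ge0$.
2. For each $p$, select from each in-neighbor a stored vector with the smallest $p$-th entry. Let $\mathcal Y_i(p)$ be the $(d+1)F+1$ selected vectors with the smallest $p$-th entries. Define $\mathcal Z_i(p)$ likewise, with "largest" in place of "smallest".
3. Continue with Steps 2–4 of Algorithm 1.

---

Agents still broadcast only their states, and they need no knowledge of the digraph beyond their in-neighbors.

### B. Performance analysis

**Theorem 4.** *Let $\mathcal G$ be $(dF+1,F+1)$-robust, and let Assumptions 1–3 hold with $\rho<1/2$. For every choice of kernel points, Algorithm 2 achieves consensus and validity in each of the following cases:*

1. *$w$ is a constant larger than $2\mu/(1-2\rho)$. With zero residuals, the convergence is then exponential.*
2. *$w=w(k)=1+\lfloor\sqrt{\ln(k+1)}\rfloor$.*

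*With the second window, Algorithm 2 therefore tolerates every $\rho<1/2$, without knowledge of $\mu$ or $\rho$.*

*Proof.* Validity is given by Lemma 2.

1) Since $2(\mu+\rho w)<w$, any two edges are simultaneously unblocked at some instant of every window. Apply Lemma 3 with $H=1$, and suppose that its second alternative holds at instant $k$. Let $D$ be the set of agents $a\in\mathcal F$ whose low reading is at most $\xi$ at every out-neighbor in $U$. Then $|D\cap\mathcal N_i|\le s_i$ for all $i\in U$.

Take $a\in\mathcal F\setminus D$. Some out-neighbor $i\in U$ has $h^p_{ia}(s)>\xi$ throughout the window. Let $i'\in L$ be any out-neighbor of $a$, and let $s$ be an instant of the window at which both $e_{ia}$ and $e_{i'a}$ are unblocked. Then

$$h^p_{i'a}(s)=x_a^p(s)=h^p_{ia}(s)>\xi,$$

so the high reading of $a$ at $i'$ exceeds $\xi$. Consequently $|(\mathcal F\setminus D)\cap\mathcal N_{i'}|\le s_{i'}$ for all $i'\in L$.

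Thus $D$ satisfies (4), which contradicts Lemma 1. Hence (6) holds for every $k_0\ge\lambda$, and the claim follows as in Theorem 1.

2) Define $\Delta(k)$ with $\lambda(k)=\tau+w(k)-1$. Since $k-\lambda(k)$ is nondecreasing, (5) still holds for all large $k$. By Assumption 1, $\Delta$ is bounded, say by $\bar\Delta$.

For large $\ell$, the interval $I_\ell=\{k:w(k)=\ell\}$ contains at least $e^{\ell^2}/2$ instants, and $\ell>2\mu/(1-2\rho)$. By the argument in part 1, inequality (6) holds within $I_\ell$, with $K=O(\ell)$ and $\sigma\ge e^{-O(\ell)}$. It can therefore be iterated $n_\ell$ times within $I_\ell$, where $n_\ell\sigma\to\infty$. At the resulting instant $k_\ell$,

$$\Delta(k_\ell)\le e^{-n_\ell\sigma}\bar\Delta+3\sum_{k\in I_\ell}\delta(k)\longrightarrow0 .$$

Finally, (5) gives $\Delta(k)\le\Delta(k_\ell)+2\sum_{s\ge k_\ell}\delta(s)$ for all $k\ge k_\ell$. Hence $\Delta(k)\to0$. ∎

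**Remark 2.** On any digraph with a split, repeating the reset of Theorem 1 forever is an attack with $\rho=1/2$. It delivers no wrong malicious value to $U\cup L$. It therefore defeats Algorithm 2 with the nearest-point choice, for every window and every $d$.

For scalar states, the obstruction at $1/2$ does not depend on the algorithm. The proof adapts the classical simulation argument of [17], which is also used in [12].

**Theorem 5.** *Let $d=1$ and $2F+1\le N\le3F$. The complete digraph on $N$ agents is $(F+1,F+1)$-robust, but no deterministic algorithm tolerates $\rho=1/2$ on it. This holds even with unlimited memory, arbitrary broadcast messages and knowledge of the digraph.*

*Proof.* At least $F+1$ agents lie outside the smaller of any two disjoint sets, which gives robustness.

Suppose that some algorithm tolerates $1/2$, and take zero residuals. Partition the agents into nonempty sets $A,U,L$ of size at most $F$. Let $A$ be malicious, let $U$ start at $1$, and let $L$ start at $0$.

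The adversary simulates two copies $A^1$ and $A^0$ of $A$, which run the algorithm from the states $1$ and $0$. Each copy receives its own messages and all broadcasts of $U\cup L$. At even instants, $A$ broadcasts the messages of $A^1$, and the edges from $A$ to $L$ are blocked. At odd instants, it broadcasts those of $A^0$, and the edges from $A$ to $U$ are blocked.

Consider a second execution. Now $U\cup A$ is benign and starts at $1$, while $L$ is malicious and repeats its broadcasts from the first execution. Only the edges from $A$ to $U$ are blocked, at odd instants. By induction on $k$, the set $A$ behaves as $A^1$, and $U$ receives the same messages in both executions.

Both attacks satisfy Assumption 3 with $\mu=1$ and $\rho=1/2$. Validity in the second execution forces $U$ to stay at $1$, so it also stays at $1$ in the first. Symmetrically, $L$ stays at $0$ in the first execution. This contradicts consensus. ∎

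## VI. Numerical examples

All values in this section are exact.

### A. Complete digraphs

Let $\mathcal G$ be complete with $N=2dF+r$ agents, where $1\le r\le F$. We claim that

$$\rho^*(\mathcal G)=\frac{r}{2F}. \tag{8}$$

In any split, the slacks take common values $s_U$ on $U$ and $s_L$ on $L$. They satisfy $s_U+s_L\le|A|-r$, so $A\neq\emptyset$. With $T=A$, the ratios in (3) for an agent of $U$ and an agent of $L$ add up to at least $r/|A|\ge r/F$. This gives the lower bound.

For the upper bound, take $|A|=F$ and divide the other agents into two sets of size at most $dF$. Then $s_U+s_L=F-r$. Let $D$ be a uniformly random set of size $s_U$ or $s_U+r$, each size having probability $1/2$. For every $i$, the size of $D_i$ is then $s_i$ or $s_i+r$ with equal probability. In the first case, $(|D_i\cap T|-s_i)^+=0$. In the second, this quantity is at most $|D'\cap T|$ for a uniformly random $r$-subset $D'\subseteq D_i$, and the latter has mean $r|T|/F$. This proves (8).

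For scalar states, the critical network size is thus $2F(1+\rho)$. It moves linearly from the malicious bound to the Byzantine bound as $\rho$ goes from $0$ to $1/2$. With $F=10$ and $N=22$, Algorithm 1 has threshold $0.1$, whereas Algorithm 2 with the growing window has threshold $0.5$.

### B. Extremal digraphs

The constant $\kappa_F$ grows like $2^F\sqrt{2F/\pi}$.

| $F$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_F$ | 2 | 4 | 12 | 24 | 60 | 120 | 560 | 2520 |

For $d=1$, $F=2$, $A=\{a,a'\}$, $q_U=1$ and $q_L=0$, the attack of Theorem 2 is as follows.

| $k \bmod 4$ | $(x_a,x_{a'})$ | Blocked edges |
|---|---|---|
| 0 | $(0,1)$ | from $a$ to type $\{a\}$ in $U$ |
| 1 | $(1,1)$ | from $a$ to type $\{a,a'\}$ in $L$ |
| 2 | $(1,0)$ | from $a'$ to type $\{a'\}$ in $U$ |
| 3 | $(1,1)$ | from $a'$ to type $\{a,a'\}$ in $L$ |

Under Algorithm 1, no benign agent ever moves. Since $\mu=1$ and $\rho=1/4$, Theorem 4 shows that Algorithm 2 with $w=5$ converges exponentially under the same attack.

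## VII. Conclusion

When every link has its own DoS budget, at most $F$ malicious agents can exploit the hold policy to show different values to different neighbors. We have determined the critical DoS fraction of the hold algorithm on each digraph satisfying its in-degree assumption, in the worst case over kernel points. Its minimum over $(dF+1,F+1)$-robust digraphs is exactly $1/\kappa_F$. Retaining recent extremes raises the guarantee to every fraction below $1/2$, which is optimal for scalar states among deterministic algorithms.

Two questions remain open. Theorem 1 does not decide the boundary case $\rho=\rho^*(\mathcal G)$ for a general digraph. For $d\ge2$, the uniform threshold under the best choice of kernel points is only known to lie between $1/\kappa_F$ and the bound of Theorem 3.

## References

[1] H. Chen, C. Wen, and X. Li, "Resilient multi-dimensional consensus and distributed optimization against agent-based and denial-of-service attacks," arXiv:2510.06835, 2025.

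[2] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, no. 3, 1986.

[3] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[5] N. H. Vaidya, "Iterative Byzantine vector consensus in incomplete graphs," arXiv:1307.2483, 2013.

[6] J. Yan, Y. Mo, X. Li, and C. Wen, "A 'safe kernel' approach for resilient multi-dimensional consensus," arXiv:1911.10836, 2019.

[7] J. Yan, X. Li, Y. Mo, and C. Wen, "Resilient multi-dimensional consensus in adversarial environment," *Automatica*, 2022; arXiv:2001.00937.

[8] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, no. 11, 2015.

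[9] D. Senejohnny, P. Tesi, and C. De Persis, "A jamming-resilient algorithm for self-triggered network coordination," arXiv:1603.02563, 2016.

[10] S. M. Dibaji and H. Ishii, "Resilient consensus of second-order agent networks: Asynchronous update rules with delays," *Automatica*, 2017; arXiv:1701.03430.

[11] L. Yuan and H. Ishii, "Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions," arXiv:2403.07640, 2024.

[12] M. S. Khan and N. H. Vaidya, "Asynchronous Byzantine consensus on undirected graphs under local broadcast model," arXiv:1909.02865, 2019.

[13] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," in *Proc. ACM PODC*, 2019; arXiv:1903.11677.

[14] D. Saldaña, A. Prorok, S. Sundaram, M. F. M. Campos, and V. Kumar, "Resilient consensus for time-varying networks of dynamic agents," in *Proc. American Control Conf.*, 2017.

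[15] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, 1966.

[16] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*. Springer, 1934.

[17] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, no. 1, 1986.
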